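\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof that Low Rank Tournaments\\ Forbid Doubly Regular Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

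\begin{document}
\maketitle

\begin{abstract}
Rajkumar, Veerathu and Mir showed that the sign pattern of a skew symmetric matrix of rank $2(d-1)$ never contains a cone over a doubly regular tournament on $12d^2-1$ nodes. Their argument invokes Forster's sign rank theorem, whose proof rests on putting vectors in radial isotropic position. We give a self-contained proof of about one page that uses neither result. We choose the representing matrix so that the absolute values in each row sum to $1$. Its singular values are then at most $1$, and its inner product with its own sign pattern bounds its rank from below. This shows that a doubly regular cone on $n$ nodes needs more than $\sqrt n$ dimensions, which contains the original theorem. The same argument proves Forster's bound for all sign matrices. We also give a brief proof of the characterization of rank $2$ tournaments, and show that the conjectured linear lower bound fails for some doubly regular cones.
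\end{abstract}

\section{Introduction}

A real skew symmetric matrix $\bM$ \emph{represents} a tournament if $M_{ij}>0$ exactly when node $i$ beats node $j$. Matrices of low rank serve as models of intransitive preferences, so one would like to know which tournaments they exclude. Rajkumar, Veerathu and Mir \cite{rvm} began a systematic study of this problem. Their main theorem for general rank \cite[Theorem 9]{rvm} states that the rank $2(d-1)$ tournament class forbids every cone over a doubly regular tournament on $12d^2-1$ nodes.

Their proof fills in the zero diagonal by a perturbation, controls the singular values by Gershgorin's theorem, and then applies a version of Forster's lower bound on sign rank \cite{forster,fs}. The difficulty lies in this last step. Forster's proof moves a family of vectors into general position and then finds a change of basis after which the normalized vectors are isotropic. One has to show that the search for this change of basis, in a noncompact group, does not degenerate. We consider two questions.

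\emph{1) Can the theorem be proved from first principles, with no isotropic position?}

\emph{2) How many dimensions does a doubly regular cone on $n$ nodes need?}

The answer to the first question is yes. Let $\bS$ be the sign matrix of a tournament on $n$ nodes whose least representing rank is $r$. Differentiating one function of one variable gives a representation $\bA$ of rank $r$ in which the absolute values in each row sum to $1$. Each of the $r$ nonzero singular values of $\bA$ is then at most $1$, and so
\[
n=\sum_{i,j}|A_{ij}|=\sum_{i,j}S_{ij}A_{ij}\le r\,\|\bS\|.
\]
For a doubly regular cone $\|\bS\|=\sqrt{n-1}$, and the theorem follows. The only general facts used are the extreme value theorem and the singular value decomposition. There is no change of basis, no general position argument and no perturbation of the diagonal.

For the second question, the inequality gives $r>\sqrt n$, where \cite[proof of Theorem 9]{rvm} has $r\ge\sqrt{n/3}$. Conjecture 1 of \cite{rvm} predicts $r>n/2$. We show that this fails for a cone on $1024$ nodes.

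For completeness we also include brief proofs of the flip invariance, the rank $2$ characterization and the dimension upper bound of \cite{rvm}. We do not treat their results on the minimum feedback arc set and on rank $4$.

\textbf{Organization of the Paper:}
Section \ref{sec:rel} credits earlier work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:rank2} deals with flips and rank $2$. The whole proof of the main theorem is in Section \ref{sec:rankd}, which does not depend on Section \ref{sec:rank2}. Section \ref{sec:dim} gives further bounds, including Forster's, and Section \ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}

\textbf{Flip Classes and Doubly Regular Tournaments:}
Flip classes are also known as switching classes. That the locally transitive tournaments are the flips of transitive ones is classical; see Knuth \cite{knuth} and Babai and Cameron \cite{bc}. The formulation in terms of rank is from \cite{rvm}. The orthogonality in Lemma \ref{lem:orth}, and its converse, are due to Reid and Brown \cite{rb}.

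\textbf{Sign Rank and Isotropic Position:}
The spectral bound on sign rank is due to Forster \cite{forster}, and a version with several singular values appears in \cite{fs}. Forster's key lemma, implicit in work of Barthe \cite{barthe}, says that for $n\ge r$ vectors $\bx_i\in\cR^r$ in general position there is an invertible $\bB$ with $\sum_i (\bB\bx_i)(\bB\bx_i)^T/\|\bB\bx_i\|^2=(n/r)\bI$. The shortest earlier proofs of the bound that we know, such as the one in \cite{amy}, quote this lemma, and recent accounts \cite{bhkr} describe the same route. We keep Forster's plan of normalizing a representation and then estimating its correlation with the sign matrix in two ways. What we change is the normalization.

\textbf{Matrix Scaling:}
Lemma \ref{lem:bal} is a case of the symmetric form of Sinkhorn's scaling theorem \cite{sinkhorn,cd}. Extremal proofs of such statements are well known; see \cite{mo} and the survey \cite{idel}. Bounding the spectral norm by absolute row and column sums is Schur's test \cite{schur}. We prove both facts in the form needed. Matrix scaling was used for rank lower bounds by Barak, Dvir, Wigderson and Yehudayoff \cite{bdwy} and by Dvir, Saraf and Wigderson \cite{dsw}, who balance the \emph{squares} of the entries of a matrix with a given zero pattern. Our contribution is the observation that balancing the \emph{absolute values} can replace isotropic position in Forster's argument, with no loss in the bound. We are not aware of an earlier source for it.

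\section{Preliminaries}
\label{sec:prelim}

\textbf{Tournaments:}
Throughout, $\bT$ is a tournament on nodes $1,\dots,n$ with $n\ge2$. We write $i\succ j$ if $i$ beats $j$. The \emph{sign matrix} $\bS$ of $\bT$ has $S_{ij}=1$ if $i\succ j$, $S_{ij}=-1$ if $j\succ i$, and $S_{ii}=0$.

\textbf{Representations and Forbidden Tournaments:}
Let $\dim(\bT)$ be the least rank of a skew symmetric matrix representing $\bT$. The \emph{rank $d$ tournament class} consists of the tournaments represented by a matrix of rank $d$. It \emph{forbids} $\bT$ if none of its members contains a copy of $\bT$. Passing to a principal submatrix cannot increase rank, so the class forbids $\bT$ whenever $\dim(\bT)>d$.

\textbf{Doubly Regular Cones:}
A \emph{cone} over a tournament $\bR$ is obtained by adding one node, the \emph{apex}, which either beats all nodes of $\bR$ or loses to all of them. A tournament on at least three nodes is \emph{doubly regular} if all nodes have the same out-degree and all pairs of distinct nodes have the same number of common out-neighbours. A \emph{doubly regular cone on $n$ nodes} is a cone over a doubly regular tournament on $n-1$ nodes.

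\textbf{Singular Values:}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A real matrix $\bA$ of rank $r$ has a singular value decomposition $\bA=\sum_{k=1}^r\sigma_k\bu_k\bv_k^T$, where the $\bu_k$ are orthonormal, the $\bv_k$ are orthonormal, and $\sigma_k=\bu_k^T\bA\bv_k>0$.

\section{Flip Classes and Rank $2$ Tournaments}
\label{sec:rank2}

To \emph{flip} a set $X$ of nodes is to reverse all edges between $X$ and its complement. On a representing matrix this is the map $\bM\mapsto\bD\bM\bD$, where $\bD$ is diagonal with entries $-1$ on $X$ and $1$ elsewhere. So a flip preserves the dimension of a tournament and of each of its sub-tournaments. In particular the minimal forbidden tournaments form a union of flip classes. This is \cite[Theorem 1]{rvm}, with the same proof.

A tournament is \emph{locally transitive} if all in-neighbourhoods and out-neighbourhoods are transitive, that is, if it contains no cone over a $3$-cycle. The next statement combines Theorems 4--6 of \cite{rvm}.

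\begin{theorem}[\textbf{Rank $2$ tournaments}]
\label{thm:rank2}
The following are equivalent: (a) $\dim(\bT)=2$; (b) $\bT$ is locally transitive; (c) $\bT$ is a flip of a transitive tournament.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). If $\bM$ has rank $2$, every $4\times4$ principal minor
$(M_{va}M_{bc}+M_{vb}M_{ca}+M_{vc}M_{ab})^2$ vanishes. If $v$ were the apex of a cone over $a\succ b\succ c\succ a$, the three terms would be nonzero and of one sign.

(b)$\Rightarrow$(c). Fix a node $v$ and flip its in-neighbourhood $X$, so that $v$ beats all other nodes. Suppose the result has a cycle $a\succ b\succ c\succ a$, which must avoid $v$. If $a,b,c$ lie on one side of the cut, they form a cone with apex $v$ in $\bT$. Otherwise we may assume that the cut separates $a$ from $b,c$, so in $\bT$ we have $b\succ a\succ c$ and $b\succ c$. If $a\in X$, then $\bT$ has the cycle $a\succ v\succ b\succ a$, whose nodes all beat $c$. If $a\notin X$, it has the cycle $v\succ a\succ c\succ v$, whose nodes all lose to $b$. Each case contradicts (b).

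(c)$\Rightarrow$(a). The rank $2$ matrix $M_{ij}=j-i$ represents the transitive tournament, and flips preserve dimension.
\end{proof}

\section{Rank $d$ Tournaments and Doubly Regular Cones}
\label{sec:rankd}

This section proves the main theorem. We begin with the normalization.

\begin{definition}
A skew symmetric matrix $\bA$ is \emph{balanced} if $\sum_j|A_{ij}|=1$ for every row $i$. By skew symmetry the same then holds for every column.
\end{definition}

\begin{lemma}
\label{lem:bal}
Every tournament $\bT$ is represented by a balanced matrix of rank $\dim(\bT)$.
\end{lemma}

\begin{proof}
Let $K$ be the set of skew symmetric matrices $\bA$ of rank at most $\dim(\bT)$ such that $S_{ij}A_{ij}\ge0$ for all $i,j$ and $\sum_{i,j}|A_{ij}|=n$. This set is closed and bounded, and it contains a representation of $\bT$. Choose $\bA\in K$ to maximize $P(\bA)=\prod_{i\ne j}|A_{ij}|$. The maximum is positive, so $\bA$ represents $\bT$ and has rank $\dim(\bT)$.

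Fix $i$ and put $s=\sum_j|A_{ij}|$. Multiply row $i$ and column $i$ by $t>0$. The absolute values now sum to $n+2(t-1)s$, so dividing the matrix by $1+2(t-1)s/n$ brings it back into $K$. Altogether $P$ has been multiplied by
\[
t^{2(n-1)}\bigl(1+2(t-1)s/n\bigr)^{-n(n-1)}.
\]
This factor is largest at $t=1$, where its derivative is $2(n-1)(1-s)$. Hence $s=1$.
\end{proof}

\begin{theorem}[\textbf{Spectral lower bound}]
\label{thm:spec}
Every tournament $\bT$ on $n$ nodes satisfies $\dim(\bT)\ge n/\|\bS\|$.
\end{theorem}

\begin{proof}
Let $\bA$ be a balanced representation of rank $r=\dim(\bT)$. For all unit vectors $\bu,\bv$,
\[
\bu^T\bA\bv\le\sum_{i,j}|A_{ij}|\,\frac{u_i^2+v_j^2}{2}=1.
\]
So in the singular value decomposition $\bA=\sum_{k=1}^r\sigma_k\bu_k\bv_k^T$ every $\sigma_k$ is at most $1$. Since $\bA$ has sign pattern $\bS$,
\begin{equation}
\label{eq:main}
n=\sum_{i,j}S_{ij}A_{ij}=\sum_{k=1}^r\sigma_k\,\bu_k^T\bS\bv_k\le r\,\|\bS\|. \qedhere
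\end{equation}
\end{proof}

It remains to compute $\|\bS\|$ for a doubly regular cone.

\begin{lemma}
\label{lem:orth}
The sign matrix of a doubly regular cone on $n$ nodes satisfies $\bS\bS^T=(n-1)\bI$.
\end{lemma}

\begin{proof}
Every row has squared length $n-1$. In the base $\bR$ of the cone each node beats $a=(n-2)/2$ nodes and loses to $a$ nodes, so its row is orthogonal to the row of the apex.

Let $k$ be the number of common out-neighbours of a pair in $\bR$. An out-neighbourhood in $\bR$ is a tournament on $a$ nodes with all out-degrees equal to $k$, so $a=2k+1$. Now let $i\succ j$ in $\bR$. Rows $i$ and $j$ are both nonzero in $2a$ columns. Among these, they read $(1,-1)$ in $a-1-k$ columns and $(-1,1)$ in $a-k$ columns. They therefore disagree in $2a-1-2k=a$ of the $2a$ columns, and are orthogonal.
\end{proof}

\begin{theorem}[\textbf{Main theorem}]
\label{thm:main}
Every doubly regular cone $\bT$ on $n$ nodes satisfies $\dim(\bT)>\sqrt n$. In particular, the rank $2(d-1)$ tournament class forbids every cone over a doubly regular tournament on $12d^2-1$ nodes.
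\end{theorem}

\begin{proof}
Lemma \ref{lem:orth} gives $\|\bS\|=\sqrt{n-1}$, so $\dim(\bT)\ge n/\sqrt{n-1}>\sqrt n$ by Theorem \ref{thm:spec}. For $n=12d^2$ this exceeds $2(d-1)$.
\end{proof}

\textbf{Remark:}
The bound shows that the rank $2d$ class forbids all doubly regular cones on at least $4d^2$ nodes, and hence also their flips. For $d=1$ this includes the cones over the $3$-cycle, the exact obstructions of Theorem \ref{thm:rank2}.

\section{How Many Dimensions Are Needed?}
\label{sec:dim}

The same computation gives a bound in terms of the singular values $\rho_1(\bS)\ge\dots\ge\rho_n(\bS)$. We use Ky Fan's maximum principle \cite{fan}: for a symmetric matrix $\bB$ and orthonormal $\bv_1,\dots,\bv_r$, the sum $\sum_k\bv_k^T\bB\bv_k$ is at most the sum of the $r$ largest eigenvalues of $\bB$.

\begin{corollary}[\textbf{Lower bound}]
\label{cor:sv}
If $r=\dim(\bT)$, then $r\sum_{k=1}^r\rho_k(\bS)^2\ge n^2$.
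\end{corollary}

\begin{proof}
The equalities in \eqref{eq:main} give $n\le\sum_k\|\bS\bv_k\|$. By Cauchy--Schwarz, $n^2\le r\sum_k\bv_k^T\bS^T\bS\bv_k$. Apply the maximum principle to $\bS^T\bS$.
\end{proof}

Since $\rho_k(\bS+\bI)^2=\rho_k(\bS)^2+1$, this implies the spectral inequality of \cite[Theorem 10]{rvm}.

For the upper bound, let $\mu(\bT)$ be the least number of nodes that are tails of backward edges, over all flips of $\bT$ and all orderings of the nodes. The following is \cite[Theorem 11]{rvm}. The proof is theirs, with all the corrections made at once.

\begin{proposition}[\textbf{Upper bound}]
$\dim(\bT)\le2(\mu(\bT)+1)$.
\end{proposition}

\begin{proof}
Deleting the $\mu(\bT)$ tails leaves a flip of a transitive tournament, which has a representation of rank at most $2$. Fill in the deleted rows and columns from $\bS$. Each added row or column raises the rank by at most $1$.
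\end{proof}

Conjecture 1 of \cite{rvm} asserts that the rank $2d$ class forbids the doubly regular cones on $4d$ nodes. The next result, proved in the appendix, shows that Theorem \ref{thm:main} has no linear strengthening valid for all such cones.

\begin{proposition}[\textbf{Cones of sublinear dimension}]
\label{prop:counter}
For every $m\ge1$ some doubly regular cone on $4^m$ nodes has dimension at most $2\cdot3^m$. In particular the rank $512$ class contains a doubly regular cone on $1024$ nodes.
\end{proposition}

\subsection{Connections to Sign Rank}

Skew symmetry was only a convenience in Section \ref{sec:rankd}. Scaling rows and columns separately proves Forster's bound itself.

\begin{theorem}[\textbf{Forster} \cite{forster}]
If a real matrix of rank $r$ with no zero entries has sign pattern $\bG\in\{+1,-1\}^{m\times n}$, then $r\ge\sqrt{mn}/\|\bG\|$.
\end{theorem}

\begin{proof}
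Let $\bA$ maximize $\prod_{i,j}|A_{ij}|$ over the compact set of matrices of rank at most $r$ with all $G_{ij}A_{ij}\ge0$ and $\sum_{i,j}|A_{ij}|=1$. The maximum is positive. Multiplying a row of absolute sum $s$ by $t>0$ and renormalizing multiplies the product by $t^n(1+(t-1)s)^{-mn}$. The derivative at $t=1$ vanishes, so $s=1/m$. Likewise each column has absolute sum $1/n$. For unit vectors $\bu,\bv$, Cauchy--Schwarz gives
\[
\bu^T\bA\bv\le\Bigl(\sum_{i,j}|A_{ij}|u_i^2\Bigr)^{1/2}\Bigl(\sum_{i,j}|A_{ij}|v_j^2\Bigr)^{1/2}=\frac1{\sqrt{mn}}.
\]
As in \eqref{eq:main}, it follows that $1=\sum_{i,j}G_{ij}A_{ij}\le r\|\bG\|/\sqrt{mn}$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Low rank tournaments exclude large doubly regular cones because a balanced matrix has singular values at most $1$ and the sign matrix of such a cone has orthogonal rows. For $n$ a power of $4$, the least dimension of a doubly regular cone on $n$ nodes lies between $\sqrt n$ and $2n^{\log_43}$. We do not know the correct exponent, nor whether particular families, such as cones over Paley tournaments, need linear dimension.

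\appendix
\section{Appendix}

\textbf{Proof of Proposition \ref{prop:counter}}

We combine two known devices: the doubling construction for skew Hadamard matrices, and the tensor power bound on the sign rank of Sylvester's Hadamard matrices. Below, $\circ$ is the entrywise product, for which rank is submultiplicative.

\begin{proof}
Start from the $1\times1$ matrices $\bC_0=(0)$ and $\bW_0=(1)$, and define
\[
\bC_{p+1}=\begin{pmatrix}\bC_p&\bC_p+\bI\\ \bC_p-\bI&-\bC_p\end{pmatrix},
\qquad
\bW_{p+1}=\begin{pmatrix}\bW_p&\bW_p\\ \bW_p&-\bW_p\end{pmatrix}.
\]
Each $\bC_p$ is the sign matrix of a tournament and each $\bW_p$ is symmetric. The matrix $\bC_{p+1}^2$ is block diagonal with both blocks equal to $2\bC_p^2-\bI$. By induction, $\bC_p\bC_p^T=-\bC_p^2=(2^p-1)\bI$.

Put $\bL_p=\bC_p\circ\bW_p$, and let $\bD_p$ be the diagonal part of $\bW_p$. Then
\[
\bL_{p+1}=\begin{pmatrix}\bL_p&\bL_p+\bD_p\\ \bL_p-\bD_p&\bL_p\end{pmatrix}.
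\]
So the tournament of $\bL_{p+1}$ arises from that of $\bL_p$ by replacing every node with two copies joined by an edge. This preserves transitivity. Hence $\bL_{2m}$ is the sign pattern of a skew symmetric matrix $\bM$ of rank $2$.

The symmetric matrix
\[
\bB=\begin{pmatrix}1&1&1&3\\1&-3&1&-1\\1&1&-3&-1\\3&-1&-1&1\end{pmatrix}
\]
has sign pattern $\bW_2$. Its last row is the sum of the others, so its rank is at most $3$. Therefore $\bM\circ\bB^{\otimes m}$ is skew symmetric, has rank at most $2\cdot3^m$, and has sign pattern $\bL_{2m}\circ\bW_{2m}=\bC_{2m}$.

Flip this tournament so that node $1$ beats all the others. The dimension is unchanged and the rows of the sign matrix stay orthogonal. Let $\bR$ be the tournament on the other nodes. Orthogonality to row $1$ shows that every node has out-degree $a=(4^m-2)/2$ in $\bR$. If $i\succ j$ have $k$ common out-neighbours in $\bR$, the count in Lemma \ref{lem:orth} shows that their rows disagree in $2a-1-2k$ of $2a$ columns. Orthogonality forces $k=(a-1)/2$. So $\bR$ is doubly regular, which proves the first claim.

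For $m=5$ we obtain a cone on $1024$ nodes with a representation of rank at most $486$. The rank of a skew symmetric matrix is even. Adding $\varepsilon(\bu\bv^T-\bv\bu^T)$, with $\bu,\bv$ orthonormal vectors in the kernel and $\varepsilon>0$ small, raises the rank by $2$ and keeps all signs. Repeating this gives a representation of rank exactly $512$.
\end{proof}

\end{document}
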